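# The regularity constant as the asymptotic sample complexity of stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for mini-batch gradient methods in a general norm contain the regularity constant $\kappa$ of the dual norm. We ask whether $\kappa$ belongs to the problem or only to the analysis. For every $n$-dimensional normed space we show that, on a ball of radius $R$ in a direct sum of $\mathrm{poly}(n)$ copies of it, smooth convex minimization takes $\Theta(\kappa\sigma^2R^2/\epsilon^2)$ samples for all small $\epsilon$. The constants are absolute, and the dimension does not grow as $\epsilon\to0$. The lower bound holds for Gaussian noise whose covariance at every point is announced in advance. Consequently, smooth convex functions can be harder than linear ones by an unbounded factor, even asymptotically.

**Keywords:** stochastic optimization, mini-batch, regularity constant, lower bounds, martingale type.

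**UDC** 519.85

## 1. Introduction

Tyurin [1] studies a mini-batch method of similar triangles in an arbitrary norm. His batch size, and hence his sample bound, contains the regularity constant $\kappa$ of Juditsky and Nemirovski [2]. The same constant appears in recent non-Euclidean mini-batch bounds [3]. The optimality claim in [1] refers to a lower bound without $\kappa$ [4]. Is this factor necessary?

There is a reason to doubt it. The constant $\kappa$ controls sums of martingale differences, whereas a mini-batch is a sum of independent vectors. Independent sums are controlled by the Rademacher type 2 constant, which can be much smaller, and Gaussian noise averages at the rate $m^{-1/2}$ in every norm. Moreover, in a fixed space the noise covariance at a point can be estimated at a cost independent of $\epsilon$. One might therefore expect convex functions to be asymptotically as easy as linear ones.

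We show that this is false. After passing to a direct sum of polynomially many copies of the space, which changes $\kappa$ by at most a constant factor, the coefficient of $\sigma^2R^2/\epsilon^2$ is of order exactly $\kappa$. We also give a mini-batch method attaining this bound.

The stochastic lower bounds known to us [5, 6, 7] reduce optimization to estimating a single mean, so they do not distinguish martingale type from Rademacher type. Martingale type is known to govern *online* regret [8], but an online adversary may change the function at every step. Here both the function and the noise law are fixed beforehand.

Several ingredients are borrowed. Chains of shifted linear functions with local smoothing come from [5, 9], a large code inside a maximum from [10], and the use of Fano's inequality from [6]. Building a convex function from martingales is the Enflo–Pisier technique [11]. The upper bound combines the method of [12] with a treatment of mini-batches similar to [13], and is included for comparison. The main new step is a family of functions whose gradients can all be masked by one noise law that does not depend on the function.

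## 2. Complexity of smooth stochastic optimization in a $\kappa$-regular norm

Let $E$ be an $n$-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The symbol $|\cdot|$ denotes the Euclidean norm of a coordinate vector, and $c,C$ are positive absolute constants. We consider
$$f(x)\to\min_{x\in Q},$$
where $Q$ is a ball of radius $R$ and $f$ is convex with $L$-Lipschitz gradient.

**Definition 1.** At a point $y\in Q$ the oracle returns $\nabla f_\delta(y)+\xi$. The noise $\xi$ is drawn afresh, its law may depend on $y$, and
$$0\le f(x)-f_\delta(y)-\langle\nabla f_\delta(y),x-y\rangle\le \tfrac L2\|x-y\|^2+\delta\quad\forall x\in Q,\tag{1}$$
$$\mathbb E\xi=0,\qquad \mathbb E\exp(\|\xi\|_*^2/\sigma^2)\le e.\tag{2}$$
The oracle also returns a function value, in one of two ways.

- With *deterministic values* it returns $f_\delta(y)$. This is the oracle of [1].
- With *sampled values*, $\delta=0$ and it returns $f(y)$ plus an independent $N(0,\sigma^2R^2)$ error. The last remark of [1] points out that in practice values have to be sampled.

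Let $M(\epsilon)$ be the least number of calls with which some randomized method finds an $\epsilon$-solution with probability at least $1/2$, for every such function and oracle.

**Definition 2** [2]. The regularity constant of $\|\cdot\|_*$ is the least $\kappa$ for which there are $\kappa_+\in[1,\kappa]$ and a norm with continuously differentiable square $P$ such that
$$\|g\|_*^2\le P(g)\le\tfrac{\kappa}{\kappa_+}\|g\|_*^2,\qquad P(g+g')\le P(g)+DP(g)[g']+\kappa_+P(g').$$

We give $E^J$ the norm $\|x\|=\big(J^{-1}\sum_j\|x_j\|^2\big)^{1/2}$.

**Statement 1** [2, Propositions 3.3 and 3.6].

1. The unit ball of $E$ carries a continuous 1-strongly convex function with oscillation at most $\kappa/2$.
2. Conversely, if it carries such a function with oscillation at most $S/2$, then $\kappa\le CS$.
3. The dual of $E^J$ has regularity constant at most $2(\kappa+1)$.

We start with the upper bound. By Statement 1 there is a 1-strongly convex $\psi:Q\to[0,\kappa R^2/2]$.

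> **Mini-batch method of similar triangles**
>
> **Given:** $N$, $m$, and $\lambda=4L+\frac\sigma R\sqrt{N^3/(\kappa m)}$.
>
> **Step 0:** $A_0=0$, $\Psi_0=\lambda\psi$, $x_0=u_0=\arg\min_Q\psi$.
>
> **Step $j$:** Set $A_j=A_{j-1}+j$ and $y_j=(A_{j-1}x_{j-1}+ju_{j-1})/A_j$. Let $g_j$ be the mean of $m$ oracle gradients at $y_j$. Set
> $$\Psi_j(x)=\Psi_{j-1}(x)+j\big(f_\delta(y_j)+\langle g_j,x-y_j\rangle\big),$$
> $$u_j=\arg\min_Q\Psi_j,\qquad x_j=(A_{j-1}x_{j-1}+ju_j)/A_j .$$

The iterates do not depend on the values $f_\delta(y_j)$.

**Lemma 1.** If $x_*$ is a minimizer, then
$$\mathbb Ef(x_N)-f(x_*)\le \frac{4\kappa LR^2}{N^2}+3\sigma R\sqrt{\frac{\kappa}{Nm}}+N\delta .$$

*Proof.* Put $\xi_j=g_j-\nabla f_\delta(y_j)$ and $\ell_j(x)=f_\delta(y_j)+\langle\nabla f_\delta(y_j),x-y_j\rangle$. Strong convexity gives
$$\Gamma_j(u):=\Psi_{j-1}(u)-\Psi_{j-1}(u_{j-1})\ge2L\|u-u_{j-1}\|^2.$$
By (1) and $j^2\le2A_j$,
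$$A_jf(x_j)\le A_{j-1}f(x_{j-1})+j\ell_j(u_j)+\tfrac12\Gamma_j(u_j)+A_j\delta .$$
We also have
$$\Psi_j(u_j)-\Psi_{j-1}(u_{j-1})=\Gamma_j(u_j)+j\ell_j(u_j)+j\langle\xi_j,u_j-y_j\rangle .$$
Summing over $j$ and using $\Psi_N(u_N)\le\Psi_N(x_*)$, we obtain
$$A_N\big(f(x_N)-f(x_*)\big)\le\tfrac{\lambda\kappa R^2}2+\sum_j j\langle\xi_j,x_*-u_{j-1}\rangle+\sum_j\chi_j(-j\xi_j)+NA_N\delta,$$
where $\chi_j(g)=\max_{u\in Q}\{\langle g,u-u_{j-1}\rangle-\Gamma_j(u)/2\}$.

The first sum has mean zero. The function $\chi_j$ vanishes at $0$. It is conjugate to a $(\lambda/2)$-strongly convex function, so its gradient is $(2/\lambda)$-Lipschitz. Adding the $m$ independent samples one at a time gives $\mathbb E\chi_j(-j\xi_j)\le j^2\sigma^2/(\lambda m)$. It remains to use $A_N\ge N^2/2$ and substitute $\lambda$. ∎

For the lower bound we take $R=1$. The general case follows by rescaling, which replaces $L,\sigma$ by $LR^2,\sigma R$. The geometry of $E$ will enter through the following object.

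**Definition 3.** Let $0<\gamma\le1$. A *$(D,\gamma)$-system* in $E$ consists of a random variable $u$, uniform signs $r_1,\dots,r_D$ independent of each other and of $u$, a point $v(u,r)\in E$, and functionals $w_t(u,r_1,\dots,r_{t-1})$, such that for all $t\le D$
$$\|v\|\le1,\qquad\|w_t\|_*\le1,\qquad\mathbb E\|w_t\|_*^2\le\gamma^2,\qquad\mathbb E\,r_t\langle w_t,v\rangle=\gamma^2 .$$

**Lemma 2.** For $D=10^5n^9$, the space $E$ has a $(D,\gamma)$-system with $D\gamma^2\ge\max\{c\kappa,1/2\}$.

*Proof.* Consider martingales $z_t=z_{t-1}+s_tv_t(s_1,\dots,s_{t-1})$ in the unit ball $\mathbb B$, with independent uniform signs $s_t$ and any fixed starting point. Let $\Theta$ be the maximum of $\sum_{t\le D}\mathbb E\|v_t\|^2$. One step from the origin gives $\Theta\ge1$, and comparison with John's ellipsoid gives $\Theta\le n$. We first show that $\kappa\le C\Theta$.

Put $\tau=\Theta/D$. Let $V_j(x)$ be the maximum of $\mathbb E\sum_{t\le T}(\|v_t\|^2-\tau)$ over such martingales starting at $x$ and stopping times $0\le T\le j$. Cutting time into blocks of length $D$ gives
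$$0\le V_j\le\Theta\,\mathbb E\lceil T/D\rceil-\tau\,\mathbb ET\le\Theta .$$
The functions $V_j$ are upper semicontinuous and increase with $j$. Hence $h=\Theta-\lim V_j$ is Borel, with values in $[0,\Theta]$. Prepending one step to a martingale shows that
$$\tfrac12\big(h(x+z)+h(x-z)\big)-h(x)\ge\|z\|^2-\tau\qquad\text{if }x\pm z\in\mathbb B.\tag{3}$$

Extend $h$ by zero. Let $U$ be the uniform density on $\mathbb B/6$. The intersection of $\mathbb B/6$ with its shift by $z$ contains a ball of radius $1/6-\|z\|/2$, so
$$\|U(\cdot+z)-U\|_{L_1}\le6n\|z\|.$$
Convolve $h$ three times with $U$ and once with a smooth density supported in $\mathbb B/8$. The result $\tilde h$ has third derivative at most $(6n)^3\Theta$ along any unit vector $e$. It satisfies (3) for $\|x\|\le1/4$ and $\|z\|\le1/8$.

Take $z=se$ with $s=1/(144n^3\Theta)$. Since $\Theta\le n$, our choice of $D$ gives $\tau\le s^2/4$. By Taylor's formula,
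$$\tfrac34s^2\le\tfrac12s^2\,\partial_e^2\tilde h(x)+\tfrac14s^2 .$$
Thus $\partial_e^2\tilde h\ge1$ on $\mathbb B/4$. The function $16\tilde h(x/4)$ is 1-strongly convex on $\mathbb B$ with oscillation at most $16\Theta$. Statement 1 gives $\kappa\le C\Theta$.

Now take a martingale attaining $\Theta$. Choose functionals $\omega_t(s_1,\dots,s_{t-1})$ with $\langle\omega_t,v_t\rangle=\|\omega_t\|_*^2=\|v_t\|^2\le1$. Then $\mathbb Es_t\langle\omega_t,z_D\rangle=\mathbb E\|v_t\|^2$.

We equalize these quantities by a random shift. Let $u$ consist of an integer $i$, uniform on $\{1-D,\dots,D-1\}$, and $D$ independent spare signs. Set $s_t=r_{t-i}$ when $1\le t-i\le D$, and use the $t$-th spare sign otherwise. Put $v=z_D$. Put $w_t=\omega_{t+i}$ when $1\le t+i\le D$, and $w_t=0$ otherwise. This is a system with $\gamma^2=\Theta/(2D-1)$. ∎

Fix any $(D,\gamma)$-system in $E$, and set
$$a=\frac1{200D},\qquad H=\frac{16}{a^2},\qquad K=\frac{2D}a .$$
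Let $k\ge(HK)^2$ be an integer. By the Gilbert–Varshamov bound there is a code $\mathcal C\subset\{\pm k^{-1/2}\}^k$ with at least $e^{k/8}$ words and pairwise inner products at most $1/2$.

A *leaf* is a sequence $\theta\in\mathcal C^D$. A *node* is a sequence of fewer than $D$ codewords, possibly empty. We write $\theta_{<t}$ and $\theta_{\le t}$ for prefixes. The nodes $\theta_{<1},\dots,\theta_{<D}$ form the *path* of $\theta$.

**Lemma 3.** Let $B=\lceil128Dk/(a^2\gamma^4)\rceil$ and $J=2kB$. There are points $x_\theta\in E^J$, with all components in the unit ball of $E$, and linear maps $l_\nu:E^J\to\mathbb R$ and $Y_\nu:E^J\to\mathbb R^k$ of norm at most $2/\gamma$, such that:

- if $\nu=\theta_{<t}$, then $|l_\nu(x_\theta)-1|\le a/4$ and $|Y_\nu x_\theta-\theta_t|\le a/4$;
- if $\nu$ is off the path of $\theta$, then $|l_\nu(x_\theta)|\le a/4$ and $|Y_\nu x_\theta|\le a/4$.

*Proof.* Index the components by $(i,b)$ with $i\le2k$ and $b\le B$. Extend each codeword $\mathbf c$ to a sign vector $\hat{\mathbf c}=(\sqrt k\,\mathbf c,1,\dots,1)$ of length $2k$. Draw independent copies $u_b$ of $u$, and independent uniform signs $\rho_{\nu,b}$ for all nodes $\nu$ and all $b$.

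For a leaf $\theta$, let the component $(i,b)$ of $x_\theta$ be $v(u_b,r)$, where
$$r_t=\hat\theta_{t,i}\,\rho_{\theta_{<t},b}.$$
For a node $\nu$ of length $t-1$, the same formula defines $r_1,\dots,r_{t-1}$. Let $w_{\nu,i,b}$ be the corresponding value of $w_t$, and set
$$Z_{\nu,i}(x)=\frac1{\gamma^2B}\sum_b\rho_{\nu,b}\langle w_{\nu,i,b},x_{i,b}\rangle,$$
$$Y_\nu x=k^{-1/2}\big(Z_{\nu,i}(x)\big)_{i\le k},\qquad l_\nu(x)=\frac1k\sum_{i>k}Z_{\nu,i}(x).$$

If $\nu=\theta_{<t}$, then $\mathbb EZ_{\nu,i}(x_\theta)=\hat\theta_{t,i}$. If $\nu$ is off the path, this mean is zero, because $\rho_{\nu,b}$ occurs neither in $x_\theta$ nor in $w_{\nu,i,b}$.

By Hoeffding's inequality, $Z_{\nu,i}(x_\theta)$ deviates from its mean by more than $a/4$ with probability at most $2e^{-4Dk}$. Likewise, $B^{-1}\sum_b\|w_{\nu,i,b}\|_*^2>2\gamma^2$ has probability at most $e^{-4Dk}$. There are at most $2^{Dk}$ nodes and at most $2^{Dk}$ leaves, and $6k\,4^{Dk}e^{-4Dk}<1$. So some outcome avoids all these events.

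For that outcome the approximations hold. The Cauchy–Schwarz inequality gives
$$Z_{\nu,i}(x)^2\le\frac{2}{\gamma^2B}\sum_b\|x_{i,b}\|^2,$$
which implies both norm bounds. ∎

For a probability vector $q$ on the leaves, let $q_\nu$ be the mass of the leaves extending $\nu$. Define
$$\Delta(x)=\min_q\max_\nu\max\Big\{|l_\nu(x)-q_\nu|,\ \Big|Y_\nu x-\sum_{\mathbf c\in\mathcal C}q_{\nu\mathbf c}\,\mathbf c\Big|\Big\}.$$
This function is convex and $(2/\gamma)$-Lipschitz, and $\Delta(x_\theta)\le a/4$.

John's theorem for $E$ gives a Euclidean norm on $E^J$ with $\|x\|\le\|x\|_e\le\sqrt n\|x\|$. The Moreau envelope
$$\tilde\Delta(x)=\min_z\Big\{\Delta(z)+\frac{2\|x-z\|_e^2}{a\gamma^2}\Big\}$$
is convex and $(2/\gamma)$-Lipschitz. It satisfies $\Delta-a/2\le\tilde\Delta\le\Delta$, and its gradient is $4n/(a\gamma^2)$-Lipschitz.

We also use the smoothed maximum
$$F(z)=\max_\pi\big\{\langle\pi,z\rangle-\tfrac a2|\pi|^2\big\},$$
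where $\pi$ ranges over the probability simplex. It is convex and nondecreasing, and its gradient is the maximizer $\pi(z)$. The definition and the optimality conditions give
$$\max z-\tfrac a2\le F(z)\le\max z,\qquad \pi_j(z)>0\ \Rightarrow\ z_j>\max z-a,\tag{4}$$
$$a|\pi(z)-\pi(z')|^2\le\langle\pi(z)-\pi(z'),z-z'\rangle.\tag{5}$$

> **The hard functions**
>
> For a leaf $\theta$, let $f_\theta$ be $F$ applied to the following pieces:
> $$\varphi_0(x)=\frac8{a^2}\Big(\tilde\Delta(x)-\frac a4\Big)-1,$$
> $$\varphi_t(x)=\tfrac12l_{\theta_{<t}}(x)-\langle\theta_t,Y_{\theta_{<t}}x\rangle-18at,\qquad t=1,\dots,D,$$
> $$\varphi_\nu(x)=\frac{l_\nu(x)}a-3,\qquad \nu\text{ off the path of }\theta .$$

Each $f_\theta$ is convex on $E^J$, and every piece is $(H/\gamma)$-Lipschitz. Call a piece *active* at $x$ if its weight in $\pi$ is positive.

The next lemma is the core of the proof. The query point singles out one node. If that node is on the hidden path, only the gradient at that node needs to be masked in $k$ dimensions. If it is off the path, the gradient is a combination of a short list of known vectors.

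**Lemma 4.**

1. For every leaf, $f_\theta(x_\theta)\le-1/2$. The sets $\{f_\theta\le-3/8\}$ are pairwise disjoint.
2. At every $x$, at most $K$ pieces are active. The values $f_\theta(x)$, over all $\theta$, lie in an interval of length $6/a$.
3. There are a node $\nu(x)$ and functionals $e_1(x),\dots,e_K(x)$ of norm at most $H/\gamma$, Borel in $x$ and independent of $\theta$, such that for every $\theta$
$$\nabla f_\theta(x)=Y_{\nu(x)}^*w+\sum_jb_je_j(x)\qquad\text{for some }|w|\le1,\ |b|\le1 .$$

*Proof.* By Lemma 3, every piece is at most $-1/2$ at $x_\theta$. Hence $f_\theta(x_\theta)\le-1/2$. Now fix $x$, write $\Delta=\Delta(x)$, and fix a vector $q$ attaining this minimum. It does not depend on $\theta$.

*Case $\Delta>a$.* Here $\tilde\Delta-a/4>\Delta/4$, so
$$\varphi_0>2\Delta/a^2-1\ge(1+\Delta)/a-1 .$$
Every other piece is at most $(1+\Delta)/a-3$. By (4), only $\varphi_0$ is active. Thus $f_\theta(x)$ is positive and independent of $\theta$. Take $\nu(x)$ empty, $e_1=\nabla\varphi_0(x)$, and all other $e_j$ zero. All claims about this $x$ follow.

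*Case $\Delta\le a$.* Distinct codewords have inner product at most $1/2$, so
$$-\tfrac12q_{\theta_{\le t}}-\tfrac32a\ \le\ \varphi_t+18at\ \le\ \tfrac32q_{\theta_{<t}}+\tfrac32a .\tag{6}$$
If $f_\theta(x)\le-3/8$, then (4) and (6) with $t=D$ give
$$q_\theta\ge2\big(\tfrac38-2a-18aD\big)>\tfrac12 .$$
This holds for at most one leaf, which proves the first assertion.

Let $S=\{\nu:l_\nu(x)>2a\}$. Every $\nu\in S$ has $q_\nu>a$, and the sum of $q_\nu$ over all nodes is $D$. Hence $|S|\le D/a$.

By (6), $\varphi_1-a>-1$. An active piece $\varphi_\nu$ therefore exceeds $-1$, which forces $\nu\in S$. So at most $1+D+D/a\le K$ pieces are active. All pieces are at most $6/a-1$, and $f_\theta(x)\ge-1$. This proves the second assertion.

Let $\nu(x)$ be a longest node with $l_\nu(x)\ge6a$, with ties broken in a fixed order. The empty node qualifies, so $\nu(x)$ exists. Let the list $e_j(x)$ consist of the following functionals, padded with zeros to length $K$:

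- $\nabla\varphi_0(x)$;
- $l_\nu/a$ for each $\nu\in S$;
- $\frac12l_{\nu(x)}$;
- $\frac12l_{\nu(x)_{<s}}-Y^*_{\nu(x)_{<s}}\nu(x)_s$ for each $s$ from $1$ to the length of $\nu(x)$.

Suppose first that $\nu(x)$ is off the path of $\theta$. Then $\varphi_{\nu(x)}\ge3$, while $\varphi_1,\dots,\varphi_D$ are below $2$ and hence inactive. So $\nabla f_\theta(x)$ is a convex combination of the $e_j$.

Suppose instead that $\nu(x)=\theta_{<t}$. If $t<D$, maximality gives $l_{\theta_{\le t}}(x)<6a$, so $q_{\theta_{\le t}}<7a$. By (6), for every $s>t$,
$$\varphi_s\le12a-18as\le(-5a-18at)-a\le\varphi_t-a .$$
Thus no $\varphi_s$ with $s>t$ is active. For $s<t$, the gradient of $\varphi_s$ is on the list. Finally,
$$\nabla\varphi_t=\tfrac12l_{\nu(x)}-Y_{\nu(x)}^*\theta_t .$$
The third assertion follows with $w=-\pi_t\theta_t$. ∎

**Lemma 5.** The gradient of $f_\theta$ is Lipschitz with constant $L_0=1056\,nD/(a^6\gamma^2)$, whatever the value of $k$.

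*Proof.* Let $\pi,\pi'$ be the weights at $x,x'$. Their difference has at most $2K$ nonzero entries. By (5) and the Cauchy–Schwarz inequality,
$$\|\pi-\pi'\|_1\le\frac{2K}a\cdot\frac H\gamma\,\|x-x'\| .$$
All pieces except $\varphi_0$ are affine. Therefore
$$\|\nabla f_\theta(x)-\nabla f_\theta(x')\|_*\le\Big(\frac{2KH^2}{a\gamma^2}+\frac{32n}{a^3\gamma^2}\Big)\|x-x'\|\le L_0\|x-x'\|.\qquad∎$$

Let $\zeta\in\mathbb R^k$ and $\zeta'\in\mathbb R^K$ be independent standard Gaussian vectors. Define the noise at $x$ by
$$\xi(x)=\frac{\sigma\gamma}4\Big(\frac1{\sqrt k}Y_{\nu(x)}^*\zeta+\frac1{HK}\sum_j\zeta_j'e_j(x)\Big).\tag{7}$$
It is centered Gaussian, and its law depends neither on $\theta$ nor on $\epsilon$. Moreover,
$$\frac{\|\xi(x)\|_*^2}{\sigma^2}\le\frac1{16}\Big(\frac{2|\zeta|}{\sqrt k}+\frac{|\zeta'|}{\sqrt K}\Big)^2\le\frac5{16}\Big(\frac{|\zeta|^2}k+\frac{|\zeta'|^2}K\Big).$$
By Jensen's inequality, the expectation in (2) is at most $(1-5/8)^{-1}=8/3<e$. So this noise is admissible.

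**Lemma 6.** Let $8\epsilon L_0\le L$, and let $Q\subset E^J$ be any compact convex set containing all $x_\theta$. For deterministic values, assume also that $\delta>0$ and
$$k\ge(\sigma\gamma/\epsilon)^2\ln\big(2+48\epsilon/(a\delta)\big).\tag{8}$$
Then, even if the noise law (7) is known,
$$M(\epsilon)\ge\frac{D\gamma^2\sigma^2}{2\cdot10^4\,\epsilon^2}.$$

*Proof.* Draw $\theta$ uniformly and take $f=8\epsilon f_\theta$. The oracle returns $\nabla f(x)+\xi(x)$. For deterministic values it also returns $f_\delta(x)=\delta\lfloor f(x)/\delta\rfloor$. Condition (1) holds by Lemma 5.

Condition on the past and on the method's random seed, so that the next query $x$ is fixed. By Lemma 4, the returned gradient is the image under the linear map (7) of the Gaussian vector $(\zeta,\zeta')$ shifted by
$$\frac{32\epsilon}{\sigma\gamma}\big(\sqrt k\,w,\ HKb\big).$$
This linear map does not depend on $\theta$. The mutual information between $\theta$ and the gradient is therefore at most half the largest squared length of the shift. Since $k\ge(HK)^2$, this is at most $1024\,k\epsilon^2/(\sigma\gamma)^2$.

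The possible values of $f(x)$ lie in an interval of length $48\epsilon/a$. A sampled value thus adds at most $(48\epsilon/a)^2/(2\sigma^2)$ to the information. A deterministic value adds at most $\ln(2+48\epsilon/(a\delta))$, which bounds its entropy. In both cases the addition is at most $k\epsilon^2/(\sigma\gamma)^2$.

An $\epsilon$-solution satisfies $f_\theta\le-3/8$, so by Lemma 4 it determines $\theta$. The chain rule and Fano's inequality give
$$1025\,\frac{Mk\epsilon^2}{\sigma^2\gamma^2}\ge\frac12\ln|\mathcal C^D|-\ln2\ge\frac{Dk}{16}-\ln 2\ge\frac{Dk}{17}.\qquad∎$$

**Theorem 1.** Let $E$ be any $n$-dimensional normed space, and let $\kappa$ be the regularity constant of its dual. Let $Q$ be the ball of radius $R$ in $E^J$, and let $0<\epsilon\le cLR^2/n^{73}$.

1. There is $J\le Cn^{189}$, depending only on $E$, such that with sampled values
$$M(\epsilon)\ge c\,\frac{\kappa\sigma^2R^2}{\epsilon^2}.$$
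This holds for Gaussian noise whose law at every point is known and does not depend on $f$, $L$ or $\epsilon$.
2. For every $\delta>0$, the same bound holds with deterministic values, for some $J$ bounded by a polynomial in $n$, $\sigma R/\epsilon$ and $\ln(2+\epsilon/\delta)$.
3. For every $J$ and both kinds of values, if $\delta\le c\epsilon^{3/2}/(R\sqrt{\kappa L})$, then
$$M(\epsilon)\le C\Big(\sqrt{\frac{\kappa LR^2}\epsilon}+\frac{\kappa\sigma^2R^2}{\epsilon^2}\Big).$$
This is attained with $O(\sqrt{\kappa LR^2/\epsilon})$ mini-batches.

*Proof.* Take the system of Lemma 2, for which $D=10^5n^9$ and $\gamma^{-2}\le2D$. Then $L_0\le CnD^8\le Cn^{73}$, so the condition on $\epsilon$ in Lemma 6 holds.

For the first assertion take $k=(HK)^2=O(D^8)$. Then $J=O(D^{19}\gamma^{-4})=O(n^{189})$. For the second, increase $k$ until (8) holds; this does not change $L_0$. In both cases apply Lemma 6 with $D\gamma^2\ge c\kappa$.

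For the third assertion, apply Lemma 1 in $E^J$, using part 3 of Statement 1. Choose $N$ and $m$ so that each of the three error terms is at most $\epsilon/6$, and use Markov's inequality. ∎

**Corollary 1.** In the fixed space $E^J$ of part 1, with sampled values and any $L,\sigma,R>0$,
$$c\kappa\le\liminf_{\epsilon\to0}\frac{\epsilon^2M(\epsilon)}{\sigma^2R^2}\le\limsup_{\epsilon\to0}\frac{\epsilon^2M(\epsilon)}{\sigma^2R^2}\le C\kappa .$$

The next two corollaries also use sampled values. The first shows that $\kappa$ cannot be replaced by a constant governing independent sums.

**Corollary 2.** For infinitely many $d$ there is a norm on $\mathbb R^d$ with the following properties. Under any noise satisfying (2), linear functions can be minimized over its ball with $O(1+\sigma^2R^2/\epsilon^2)$ calls. Smooth convex functions need $c\ln d\cdot\sigma^2R^2/\epsilon^2$ calls for all sufficiently small $\epsilon$.

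*Proof.* James [14] constructed a nonreflexive Banach space $X$ of type 2. This means that $\mathbb E\|\sum r_ig_i\|^2\le T^2\sum\|g_i\|^2$ for all $g_i\in X$ and an absolute constant $T$. By his criterion for nonreflexivity [15], there are $g_i$ in the unit ball of $X$ and $v_j$ in the unit ball of $X^*$ such that $v_j(g_i)=1/2$ for $j\le i$ and $v_j(g_i)=0$ for $j>i$.

Let $E^*$ be the span of $g_0,\dots,g_{2^D}$. Use the signs $r_1,\dots,r_D$ to bisect the index range $(0,2^D]$, with $+1$ selecting the upper half. If the range before step $t$ is $(i',i'']$ with midpoint $i$, put
$$w_t=(g_{i'}-2g_i+g_{i''})/32 .$$
Let $v$ be the restriction of $v_j$ to $E^*$, where $j$ is the final index. Then $\|w_t\|_*\le1/8$ and $\langle w_t,v\rangle=r_t/64$. This is a $(D,1/8)$-system. Lemma 6 gives the lower bound in dimension $d=O(2^DD^{19})$.

The dual of $E^J$ has type 2 with constant $T$. By symmetrization, the mean of $M$ gradients at one point has expected error at most $2T\sigma/\sqrt M$. For a linear objective, minimizing the estimated linear function costs at most $2R$ times this error. ∎

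For Gaussian noise the gap is polynomial in the dimension, and it already occurs for the cube.

**Corollary 3.** Let $2<p\le\infty$, $d\ge C$, and let $Q$ be the ball of radius $R$ in $\ell_p^d$. There is a known Gaussian noise law satisfying (2) under which, for all $\epsilon\le cLR^2/d$, smooth convex functions need
$$c\,d^{(1-2/p)/22}\,\frac{\sigma^2R^2}{\epsilon^2}$$
calls. Under any Gaussian noise satisfying (2), linear functions need only $O(1+\sigma^2R^2/\epsilon^2)$ calls.

*Proof.* In $E=\ell_p^D$ take $\gamma=D^{-1/p}$ and $v=\gamma r$, and let $w_t$ be $\gamma$ times the $t$-th coordinate functional. This is a $(D,\gamma)$-system, with $JD=O(D^{22})$ and $L_0=O(D^9)$.

Replace the quadratic mean in the norm of $E^J$ by the $p$-mean. The resulting space is isometric to $\ell_p^{JD}$, and its unit ball contains all $x_\theta$. The norm has increased, so the smoothness and noise bounds remain valid. Apply Lemma 6 with $D$ of order $d^{1/22}$, letting the function and the noise ignore any remaining coordinates.

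For linear functions, the mean of $M$ independent copies of a centered Gaussian vector $\xi$ has the law of $\xi/\sqrt M$. Its expected norm is therefore at most $\sigma/\sqrt M$. ∎

**Remark 1.** The two kinds of values must be treated separately. With exact deterministic values in a fixed dimension $d$, finite differences recover a gradient from $d+1$ calls, and the term of order $\epsilon^{-2}$ disappears. This is why the dimension in part 2 of Theorem 1 depends on the accuracy, while in part 1 it does not.

## 3. Conclusion

The regularity constant in the sample bound of [1] reflects a real cost. On polynomial-size direct sums of any normed space it determines the asymptotic complexity up to absolute constants. Neither independence within a batch nor complete knowledge of a Gaussian noise law removes it.

We have not optimized the polynomial exponents. Two questions remain open here: whether the lower bound holds in $E$ itself, without a direct sum, and what the right power of $d$ is in Corollary 3.

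## References

1. A. I. Tyurin. Adaptive fast gradient method in stochastic optimization tasks. arXiv preprint, 2017.
2. A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
3. I. Sokolov, A. Tyurin, P. Richtárik. Rennala NSGD: asynchronous stochastic optimization beyond Euclidean geometry. arXiv:2610.38773.
4. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.* 133, 2012.
5. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
6. A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. arXiv:1009.0571.
7. C. Cheng, D. Levy, J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
8. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. arXiv:1107.4080.
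9. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. arXiv:1307.5001.
10. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
11. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
12. A. Gasnikov, Yu. Nesterov. Universal fast gradient method for stochastic composite optimization problems. arXiv:1604.05275.
13. S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
14. R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.* 30, 1978.
15. R. C. James. Weak compactness and reflexivity. *Israel J. Math.* 2, 1964.
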